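# A short proof of solution stability for programs with probabilistic storage level constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function under a joint, one-sided probabilistic storage level constraint in discrete time, with nondegenerate normal cumulative inflow. If the solution set is nonempty and bounded, then the solution set mapping is Hausdorff continuous at this distribution with respect to the Kolmogorov distance. Henrion proved this for affine or strictly convex objectives. We give a self-contained proof consisting of a substitution in a one-dimensional integral and a compactness argument. For fixed inflow profiles with a random starting time, we give short proofs of the first two assertions of his structure theorem and a counterexample to the third.

## 1 Introduction

The extraction from a reservoir often has to be planned before the inflow is known. A plan is then accepted if it respects the level bounds with a prescribed probability. Since the inflow distribution is itself an estimate, it matters whether the optimal plans depend continuously on it. The main stability theorem of Henrion [4, Theorem 4] says that they do in the following model.

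There are $m$ periods. The vector $x\in\mathbb R^m$ lists the amounts extracted, so the cumulative extraction is $Lx=(x_1,\,x_1+x_2,\dots,x_1+\dots+x_m)$. The cumulative inflow is a random vector $\eta$, and $b\in\mathbb R^m$ lists the upper level bounds minus the initial level. Thus the bounds are respected when $\eta\le Lx+b$. Fix $p\in(0,1)$ and an objective $g:\mathbb R^m\to\mathbb R$. For a Borel probability measure $\nu$ on $\mathbb R^m$ with distribution function $F_\nu$, the set of optimal plans is

$$\Psi(\nu):=\arg\min\{g(x)\mid G_\nu(x)\ge p\},\qquad G_\nu(x):=F_\nu(Lx+b). \tag{1}$$

Measures are compared by the Kolmogorov distance $d_K(\mu,\nu)=\sup_z|F_\mu(z)-F_\nu(z)|$, and sets by the Hausdorff distance $d_H$. The theorem states that $\Psi$ is Hausdorff continuous at a nondegenerate normal distribution $\mu$, provided that $g$ is affine or strictly convex and that $\Psi(\mu)$ is nonempty and bounded.

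The proof in [4] uses the $r$-concavity of normal measures and the analyticity of their distribution functions to show that negative powers of $F_\mu$ are strictly convex. It then invokes a general stability theorem from [3]. Later, Henrion and Römisch [5] obtained Hölder and Lipschitz rates under additional hypotheses. Rates are not considered here.

The proof in Section 2 needs no general stability theorem, no concavity theorem for measures and no analyticity. It applies to every convex $g$. Its ingredients have the following precedents.

- The log-concavity of $F_\mu$ is due to Prékopa [8], and to our knowledge so is its strict form. We claim no novelty for this fact.
- Zhao and Xia [9] prove related results on the preservation of strict log-concavity from the equality cases of the Prékopa–Leindler inequality.
- Our substitution is the quantile parametrization of Henstock and Macbeath [6], familiar from the proof of that inequality on the line (see [2]).
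- The compactness argument is of a type common in parametric optimization [1], and the function $\Phi$ in it is the improvement function known from the method of centres [7].

Two observations make the argument short. First, a distribution function arises by integrating over half-lines, and strict inequality can be read off at their endpoints, with no study of equality cases. Second, a point strictly between two solutions minimizes $g$ without constraints, so it stays optimal under small perturbations.

Section 3 is independent of Section 2 and treats the structure theorem [4, Theorem 5].

## 2 Stability of the discretized problem

A function $f:\mathbb R^m\to(0,\infty)$ is *strictly log-concave* if $\log f$ is strictly concave. Such a function is continuous, as every finite concave function on $\mathbb R^m$ is.

**Lemma 1.** *Let $f:\mathbb R\times\mathbb R^{m-1}\to(0,\infty)$ be strictly log-concave. If $F(s,w):=\int_{-\infty}^s f(r,w)\,dr$ is finite everywhere, then $F$ is strictly log-concave.*

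*Proof.* Take distinct points $(s_0,w_0)$, $(s_1,w_1)$ and weights $\lambda_0,\lambda_1>0$ with sum $1$. Let $(s,w)$ be the corresponding convex combination, and put $A_i:=F(s_i,w_i)$.

The function $F(\cdot,w_i)$ has a positive continuous derivative and maps $(-\infty,s_i]$ onto $(0,A_i]$. Hence the equation $F(a_i(t),w_i)=tA_i$ defines an increasing $C^1$ bijection $a_i:(0,1]\to(-\infty,s_i]$, and

$$f(a_i(t),w_i)\,a_i'(t)=A_i .$$

Then $a:=\lambda_0a_0+\lambda_1a_1$ is an increasing $C^1$ bijection of $(0,1]$ onto $(-\infty,s]$. The log-concavity of $f$ and the arithmetic–geometric mean inequality give

$$f(a(t),w)\,a'(t)\ \ge\ \prod_{i=0}^1 f(a_i(t),w_i)^{\lambda_i}\,a_i'(t)^{\lambda_i}\ =\ A_0^{\lambda_0}A_1^{\lambda_1}.$$

At $t=1$ the inequality is strict, because the points $(a_i(1),w_i)=(s_i,w_i)$ are distinct. By continuity it is also strict near $t=1$. Therefore

$$F(s,w)=\int_0^1 f(a(t),w)\,a'(t)\,dt>A_0^{\lambda_0}A_1^{\lambda_1}.\qquad\blacksquare$$

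**Corollary 1.** *If $\mu$ is a nondegenerate normal distribution on $\mathbb R^m$, then $F_\mu$ is strictly log-concave.*

*Proof.* The logarithm of the density is a strictly concave quadratic function. Starting from the density, apply Lemma 1 once in each coordinate. All the integrals are finite, since the density is at most $Ce^{-c\|z\|^2}$ for some $C,c>0$. The resulting function is $F_\mu$. ■

We can now prove the stability theorem.

**Theorem 1.** *In (1), let $g$ be convex, let $\mu$ be a nondegenerate normal distribution on $\mathbb R^m$, and let $\Psi(\mu)$ be nonempty and bounded. Then for every $\varepsilon>0$ there is a $\delta>0$ such that, for every Borel probability measure $\nu$ on $\mathbb R^m$ with $d_K(\mu,\nu)<\delta$, the set $\Psi(\nu)$ is nonempty and compact, and*

$$d_H(\Psi(\mu),\Psi(\nu))\le\varepsilon .$$

*Proof.* Write $S:=\Psi(\mu)$ and $G:=G_\mu$, and let $g^*$ be the optimal value for $\mu$. Since $L$ is invertible, $G$ is strictly log-concave by Corollary 1. Consequently,

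$$\Phi(x):=\max\{g(x)-g^*,\ p-G(x)\}$$

is continuous and has convex sublevel sets. In particular, the bounded set $S=\{\Phi\le0\}$ is compact and convex.

*Step 1: perturbed solutions exist and lie near $S$.* On the compact set $\{x\mid \operatorname{dist}(x,S)=\varepsilon\}$, the function $\Phi$ has a minimum $\gamma>0$. The convex set $\{\Phi<\gamma\}$ contains $S$ and has no point at distance exactly $\varepsilon$ from $S$. Hence

$$\Phi(x)<\gamma\ \Longrightarrow\ \operatorname{dist}(x,S)<\varepsilon. \tag{2}$$

Increasing $x_1$ increases every component of $Lx$, and so strictly increases $G(x)$. A small such change of a point of $S$ gives a point $y$ with $G(y)>p$ and $g(y)<g^*+\gamma$. Suppose that $d_K(\mu,\nu)<\min\{\gamma,\,G(y)-p\}$, and put

$$K:=\{x\mid G_\nu(x)\ge p,\ g(x)\le g(y)\}.$$

This set is closed, because distribution functions are upper semicontinuous. From $|G_\nu-G|\le d_K(\mu,\nu)$ we get $y\in K$ and $\Phi<\gamma$ on $K$. By (2), $K$ lies within distance $\varepsilon$ of $S$ and is therefore compact. Thus $\Psi(\nu)=\arg\min_K g$ is nonempty and compact, and it lies within distance $\varepsilon$ of $S$.

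*Step 2: every point of $S$ lies near $\Psi(\nu)$.* If $S$ is a singleton, this follows from Step 1. Otherwise, the points lying strictly between two distinct points of $S$ are dense in $S$. Choose finitely many of them, $u_1,\dots,u_k$, whose $\varepsilon$-balls cover $S$.

Strict log-concavity gives $G(u_j)>p$. Hence $u_j$ is a solution in the interior of the feasible set, so by convexity it minimizes $g$ on all of $\mathbb R^m$. If in addition $d_K(\mu,\nu)<\min_j G(u_j)-p$, then each $u_j$ is feasible for $\nu$ and therefore belongs to $\Psi(\nu)$. ■

This proves [4, Theorem 4] in full. Under the hypotheses made there, $S$ is in fact a singleton. Otherwise, as seen in Step 2, $g$ would have a segment of global minimizers. A strictly convex $g$ has no such segment. An affine $g$ would have to be constant, and $S$ would then be the whole feasible set, which is unbounded.

The proof also allows a further constraint $x\in X$, where $X$ is closed and convex and contains a point $x^*$ with $G(x^*)>p$. One intersects all sets with $X$ and takes $\gamma=1$ if no point of $X$ has distance $\varepsilon$ from $S$. The point $y$ is obtained by moving a solution slightly towards $x^*$. In Step 2, the points $u_j$ then minimize $g$ on $X$.

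## 3 A fixed inflow profile with a random starting time

We turn to the continuous-time model of [4, Section 4]. A nonnegative profile $v\in L^\infty([0,d])$, extended by zero to $\mathbb R$, starts at a random time $\xi'$. For an extraction rate $x\in L^\infty([t_0,t_1])$, the level is

$$\ell(t):=m_0+W(t-\xi')-z(t),\qquad W(s):=\int_{-\infty}^s v(\tau)\,d\tau,\qquad z(t):=\int_{t_0}^t x(\tau)\,d\tau .$$

Given constant bounds $m_*\le m^*$ and $p\in(0,1)$, we consider three constraints on $x$. They are numbered as in [4], and $t$ ranges over $[t_0,t_1]$:

$$\begin{array}{ll}
2)& P(\ell(t)\ge m_*\ \ \forall t)\ge p\quad\text{and}\quad P(\ell(t)\le m^*\ \ \forall t)\ge p,\\[2pt]
3)& P(m_*\le \ell(t)\le m^*)\ge p\quad\forall t,\\[2pt]
4)& P(\ell(t)\ge m_*)\ge p\quad\text{and}\quad P(\ell(t)\le m^*)\ge p\quad\forall t.
\end{array}$$

Put $q_1:=\sup\{s\mid P(\xi'\le s)\le1-p\}$ and $q_2:=\inf\{s\mid P(\xi'\le s)\ge p\}$. The next theorem consists of assertions 1 and 2 of [4, Theorem 5].

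**Theorem 2.**

1. *Constraints 2) and 4) are equivalent. They define the convex set of all $x$ satisfying*
$$m_0-m^*+W(t-q_1)\le z(t)\le m_0-m_*+W(t-q_2)\quad\forall t\in[t_0,t_1]. \tag{3}$$
2. *If $W(d)\le m^*-m_*$, then constraint 3) is equivalent to them as well.*

*Proof.* By the definition of the quantiles, $P(\xi'\le a)\ge p$ if and only if $q_2\le a$, and $P(\xi'\ge a)\ge p$ if and only if $q_1\ge a$.

The function $W$ is continuous and nondecreasing. So the values of $\xi'$ for which $\ell\ge m_*$ holds on any given set of times form a closed left half-line, possibly empty or all of $\mathbb R$. This half-line has probability at least $p$ exactly when it contains $q_2$. For the bound $\ell\le m^*$, the same holds with a right half-line and $q_1$. Taking as the set of times first $[t_0,t_1]$ and then each singleton shows that constraints 2) and 4) are both equivalent to the linear inequalities (3).

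For the second assertion, fix $x$ and $t$. All possible values of $\ell(t)$ lie in an interval of length $W(d)\le m^*-m_*$. Such an interval cannot contain both a number below $m_*$ and a number above $m^*$. Thus one of the two bounds holds surely, and constraints 3) and 4) impose the same condition at $t$. ■

Assertion 3 of [4, Theorem 5] states that constraint 3) defines a convex set whenever $v$ is constant and $\xi'$ has a quasiconcave distribution. As stated, this is false for every $p\in(0,1)$.

**Example 1.** Put $w:=-\log(1-p)$, $s:=-\tfrac12\log p$ and $T:=w+2s$. Take $[t_0,t_1]=[0,T]$, $d=T$, $v=1$ on $[0,d]$, $m_0=m_*=0$ and $m^*=w$. Let $\xi'$ have the standard exponential distribution, which is log-concave and hence quasiconcave. Then $\ell(t)=(t-\xi')_+-z(t)$.

The rate $x^0=0$ satisfies constraint 3), because

$$P(0\le\ell(t)\le w)=P(\xi'\ge t-w)\ge e^{-2s}=p\quad\forall t\in[0,T].$$

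So does $x^1=\mathbf 1_{[w,T]}$. For $t\le w$ the bounds hold almost surely. For $t>w$ they hold on the event $\{0\le\xi'\le w\}$, which has probability $p$ and on which $\ell(t)=w-\xi'$.

For $\tfrac12(x^0+x^1)$, however, we have $z(T)=s$, and hence

$$P(0\le\ell(T)\le w)=P(s\le\xi'\le s+w)=e^{-s}(1-e^{-w})=p^{3/2}<p .$$

Thus the feasible set is not convex.

The argument in [4] treats three ranges of $z(t)$ separately. It does not cover pairs of feasible rates that fall into different ranges, as $x^0$ and $x^1$ do at $t=T$. The stability theorem does not depend on this assertion.
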